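\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}

\begin{document}

\title{Exponential Type Neural Network Operators with Logistic or Hyperbolic Tangent Activation in the Complex Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponential type neural network operators on $[a,b]$, activated by the logistic or the hyperbolic tangent function, are rational functions. We determine where they converge in the annulus $a<|z|<b$. For continuous $f$ the only possible limit is $f(|z|)$, and it is attained for all such $f$ exactly on a countable family of logarithmic spirals and rays. For a concave modulus $\Omega$, convergence holds almost everywhere for all $f$ with logarithmic modulus of continuity $O(\Omega)$ if and only if $\sum\Omega(1/n)^2<\infty$. For log-H\"older functions of order $\lambda\in(1/2,1]$, the largest Hausdorff dimension of the divergence set is $3/(1+\lambda)$. For $\lambda\le 1/2$ we compute the smallest dimension of the convergence set: it equals $1$ up to $\lambda=4/9$ and then rises to $4/3$ at $\lambda=1/2$. Weierstrass functions attain these dimensions for $\lambda<1$. Finally, we treat the quasi-interpolation operators and give examples.
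\end{abstract}

\section{Introduction}

Exponential sampling recovers a function on $\R^+$ from its values along a geometric progression. It arose in optics, and Butzer and Jansche \cite{BJ} gave it a rigorous basis in Mellin analysis. Bardaro, Faina and Mantellini \cite{BFM} allowed general kernels $\chi$ and studied the series
\[
\sum_{j\in\Z}f(e^{j/n})\,\chi(e^{-j}x^n),\qquad x\in\R^+ .
\]
Bajpeyi and Kumar \cite{BK} generated the kernel from a sigmoidal function, and truncated and normalized the series. The resulting operators $E_n$, defined in \eqref{op} below, are the exponential type neural network (NN) operators.

For the hyperbolic tangent, the kernel is computed in \cite{BK} and turns out to be a rational function of $x$. The formula is used there for a tail estimate. It also shows that $E_n(f,\cdot)$ is a rational function, and the same is true for the logistic activation. So one can ask: \emph{at which complex points do these operators converge, and to what?}

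We answer this question for both activations. In the annulus $\A=\{a<|z|<b\}$ the only possible limit is the radial function $f(|z|)$, even when $f$ is entire (Theorem \ref{local}). Whether the limit exists depends on the smoothness of $f$ and on the arithmetic of $\log|z|$ and $\arg z$. Theorem \ref{spiral} finds the points of convergence common to all continuous functions. Theorem \ref{ae} gives the sharp condition on the modulus of continuity for convergence almost everywhere. For the log-H\"older class of order $\lambda$, Theorems \ref{low} and \ref{high} give the following picture.
\begin{center}
\begin{tabular}{c|l}
order & points of $\A$ where $E_n(f,z)$ converges for every $f$ in the class\\ \hline
$0<\lambda\le 4/9$ & a set of dimension $1$\\
$4/9\le\lambda\le 1/2$ & a set of dimension $D(\lambda)$, rising from $1$ to $4/3$\\
$1/2<\lambda\le1$ & all points outside a set of dimension $3/(1+\lambda)$
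\end{tabular}
\end{center}
Here
\begin{equation}\label{D}
D(\lambda)=2\lambda+\left(\frac{\sqrt{\lambda(1+2\lambda-2\lambda^2)}-\sqrt{1-2\lambda}}{1+\lambda}\right)^{2},\qquad \frac49\le\lambda\le\frac12,
\end{equation}
and we put $D(\lambda)=1$ for $0<\lambda<4/9$. For each $\lambda$, the dimension in the table is already attained by the single function
\[
W_\lambda(x)=\sum_{j=0}^\infty 2^{-j\lambda}\sin(2^j\log x)\quad(0<\lambda<1),\qquad W_1(x)=\log x .
\]

The number $D(\lambda)$ is known in Diophantine approximation as the dimension of a set of singular vectors. It was found by Cheung \cite{Ch} for $\lambda=1/2$, and by Bugeaud, Cheung and Chevallier \cite{BCC} and Das, Fishman, Simmons and Urba\'nski \cite{DFSU1,DFSU2} for $\lambda<1/2$. We use their upper bounds. For the lower bound we need singular vectors with a parity constraint, and we construct them in Lemma \ref{cantor}. The endpoint $\lambda=1/2$ of that lemma is essentially a case of a recent theorem of Mirzadeh \cite{Mi}, conjectured by Kim \cite{Kim}.

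Throughout, $0<a<b$, and $C[a,b]$ is the space of real continuous functions on $[a,b]$. The logarithmic modulus of continuity is
\[
\omega(f,\delta)=\sup\{|f(x)-f(x')|:\ x,x'\in[a,b],\ |\log x-\log x'|\le\delta\}.
\]
For $0<\lambda\le1$, the log-H\"older class $L_\lambda$ consists of the $f$ with $\omega(f,\delta)\le M\delta^\lambda$ for some $M$. Its subclass $L_\lambda^*$ consists of the $f$ for which there is $c_f>0$ such that
\begin{equation}\label{rough}
\max_{0\le h\le r}|f(xe^{h})-f(xe^{-h})|\ge c_f\,r^\lambda
\quad\text{whenever } 0<r\le1,\ [xe^{-r},xe^{r}]\subset[a,b].
\end{equation}
We write $\dim$ for Hausdorff dimension and $\|t\|$ for the distance from $t$ to $\Z$. The notation $X\ll Y$ means $X=O(Y)$, and $X\asymp Y$ means $X\ll Y\ll X$.

\section{Auxiliary results}

Fix a positive integer $\kappa$ and let $\sigma(t)=(1+e^{-\kappa t})^{-1}$. This is the logistic function for $\kappa=1$, and $\frac12(1+\tanh t)$ for $\kappa=2$. The density function of \cite{BK} is
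\begin{equation}\label{chi}
\chi_\sigma(u)=\frac12\big[\sigma(\log u+1)-\sigma(\log u-1)\big]
=\frac{u^\kappa\sinh\kappa}{(u^\kappa+e^{\kappa})(u^\kappa+e^{-\kappa})},
\end{equation}
and the last expression defines it for complex $u$. We use the coordinates
\[
z=\exp\big(y_1+2\pi i y_2/\kappa\big),\qquad y=(y_1,y_2)\in\Sigma:=(\log a,\log b)\times\R .
\]
The map $y\mapsto z$ is a local diffeomorphism of $\Sigma$ onto $\A$, so it preserves null sets and Hausdorff dimension. Put
\[
d_n=d_n(y)=\max\big(\|ny_1\|,\ \|ny_2-\tfrac12\|\big),\qquad k=k_n=\lfloor ny_1+\tfrac12\rfloor .
\]
Both depend only on $n$ and $z$.

\begin{lemma}\label{kernel}
Let $S_j=(1+e^{\kappa j}z^{-\kappa n})^{-1}$. Then $\chi_\sigma(e^{-j}z^n)=\frac12(S_{j-1}-S_{j+1})$, and, with constants depending only on $\kappa$,
\[
|S_j|\ll e^{k-j}\quad(j>k),\qquad |1-S_j|\ll e^{j-k}\quad(j<k),\qquad |S_k|\asymp 1/d_n .
\]
\end{lemma}

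\begin{proof}
The identity is \eqref{chi}. The first two estimates follow from $|e^{\kappa j}z^{-\kappa n}|=e^{\kappa(j-ny_1)}$ and $|k-ny_1|\le\frac12$. For the third, let $l=\lfloor ny_2\rfloor$. Then $1/S_k=1-e^\zeta$, where
\[
\zeta=\kappa(k-ny_1)-2\pi i(ny_2-l-\tfrac12).
\]
As $|\operatorname{Re}\zeta|\le\kappa/2$ and $|\operatorname{Im}\zeta|\le\pi$, we have $|1-e^\zeta|\asymp|\zeta|\asymp d_n$.
\end{proof}

For $\xi=(m,p,q)\in\Z^3$ we write
\[
\xi(y)=m+py_1+qy_2,\qquad |\xi|=\sqrt{p^2+q^2}.
\]
The next two lemmas are the two halves of the classical transference principle (see \cite[Chapter V]{Ca}). We include short proofs.

\begin{lemma}\label{odd}
If $q$ is odd and $n|\xi(y)|\le\frac14$, then $d_n(y)\ge 1/(8|\xi|)$.
\end{lemma}

\begin{proof}
Modulo $1$, write $ny_1\equiv\varepsilon_1$ and $ny_2\equiv\frac12+\varepsilon_2$ with $|\varepsilon_i|\le d_n$. Then $n\xi(y)\equiv\frac12+p\varepsilon_1+q\varepsilon_2$. Hence $\frac14\le|p\varepsilon_1+q\varepsilon_2|\le2|\xi|d_n$.
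\end{proof}

\begin{lemma}\label{transfer}
There is an absolute constant $C_0\ge1$ with the following property. Let $N,Y\ge1$, and suppose that
\begin{equation}\label{free}
|\xi(y)|>1/N\quad\text{for all }\xi\in\Z^3\text{ with }0<|\xi|\le Y .
\end{equation}
Then every interval of length $C_0N$ contains an integer $n$ with $d_n(y)\le C_0/Y$.
\end{lemma}

\begin{proof}
Take a real Schwartz function $\psi\ne0$ on $\R^3$ whose Fourier transform is supported in the open ball of radius $\frac12$. Fix $R\ge1$ so large that $F(u)=(R^2-u\cdot u)\psi(u)^2$ has positive integral. Then $\widehat F$ is supported in the open unit ball.

The lattice of points $(n/N,Y(ny_1-j),Y(ny_2-l))$, $(n,j,l)\in\Z^3$, has covolume $Y^2/N$. Its dual consists of the points $(N\xi(y),-p/Y,-q/Y)$, and by \eqref{free} it meets the open unit ball only at $0$. Poisson summation gives, for every real $t$,
\[
\sum_{n,j,l}F\Big(\frac{n-t}{N},\,Y(ny_1-j),\,Y(ny_2-l-\tfrac12)\Big)=\frac{N}{Y^2}\int F>0 .
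\]
Some term is positive, and for it $|n-t|<RN$ and $d_n<R/Y$. Take $C_0=2R$.
\end{proof}

We now state the metric results that we use. A point $y\in\R^2$ is \emph{singular} if, for every $\delta>0$ and all large $Y$, some $\xi$ with $0<|\xi|\le Y$ has $|\xi(y)|\le\delta Y^{-2}$. The \emph{uniform exponent} $\widehat w(y)$ is the supremum of the $w$ such that, for all large $Y$, some $\xi$ with $0<|\xi|\le Y$ has $|\xi(y)|\le Y^{-w}$.

\begin{itemize}
\item[(A)] (Schmidt \cite{Sch}.) If $\psi$ is positive and non-increasing and $\sum\psi(n)^2=\infty$, then almost every $y$ satisfies $d_n(y)\le\psi(n)$ for infinitely many $n$.

\item[(B)] (Cheung \cite{Ch}; see also \cite[Theorem 1.1]{DFSU1}.) The singular points form a set of dimension $4/3$. In particular, they form a null set.

\item[(C)] (\cite[Remark 1.8, Theorems 1.9 and 2.9]{DFSU1}, with proofs in \cite{DFSU2}.) Let $w>2$ and $\tau=(w-2)/(2w+2)$. The set of $y$ that lie on no rational line and have $\widehat w(y)\ge w$ has dimension
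\[
\tfrac43-\tfrac43\sqrt{\tau-6\tau^3+4\tau^4}-2\tau+\tfrac83\tau^2\quad(w\le2+\sqrt2),\qquad 2/w\quad(w\ge2+\sqrt2).
\]
This function of $w$ is decreasing and equals $1$ at $w=9/4$. For $w=1/\lambda\le9/4$ it equals \eqref{D}. Adding the rational lines, we get $\dim\{y:\widehat w(y)\ge1/\lambda\}\le D(\lambda)$ for $0<\lambda<\frac12$.

\item[(D)] (Mass transference principle \cite{BV}, local form.) Let $0<s<2$, and let $B(u_i,r_i)$ be balls in $\R^2$ for the maximum norm, with $r_i\to0$. If $\limsup B(u_i,r_i^{s/2})$ has full measure in an open rectangle $V$, then $\dim(V\cap\limsup B(u_i,r_i))\ge s$.
\end{itemize}

The following construction is a version of the one in \cite{BCC}, arranged so that every approximating line has odd $q$. A congruence condition is passed from one generation to the next in a similar way in \cite{Mi}.

\begin{lemma}\label{cantor}
For $\frac49<\lambda\le\frac12$, the set of $y\in\Sigma$ with $n^\lambda d_n(y)\to\infty$ has dimension at least $D(\lambda)$.
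\end{lemma}

\begin{proof}
\emph{Parameters.} Solving a quadratic equation for $\sqrt{s-2\lambda}$ shows that $D(\lambda)$ is the unique root $s\in[1,2]$ of
\[
\sqrt{s-2\lambda}+\sqrt{1-2\lambda}=\sqrt{\lambda(2-s)} .
\]
Fix $1<s<D(\lambda)$. We can then choose $w>1/\lambda\ge2$ with $\sqrt{sw-2}+\sqrt{w-2}<\sqrt{2-s}$. For $\beta=1+\sqrt{(w-2)/(sw-2)}$, the square of this inequality reads
\[
(sw-2)\beta+(w-2)\frac{\beta}{\beta-1}<2-s .
\]
The second term on the left is therefore less than $1$, which gives the first inequality below. Multiplying by $\beta-1$ gives the second:
\begin{equation}\label{beta}
\beta>w-1,\qquad s(\beta-1)(1+w\beta)<2\beta^2+(2-w)\beta-2 .
\end{equation}
Let $H_0$ be a large odd integer, and put
\[
H_{j+1}=H_j^\beta,\quad Q_j=H_jH_{j+1},\quad \rho_j=H_j^{-1}H_{j+1}^{-w},\quad
\varepsilon_j=H_{j+1}^{-1-w},\quad \delta_j=H_{j+1}^{-1}H_{j+2}^{-2},\quad
M_j=\frac{\rho_j^2}{\varepsilon_j\delta_j}.
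\]
Then $\rho_{j+1}\le\delta_j\le\varepsilon_j\le\rho_j$, and
\[
M_j=H_j^{2\beta^2+(2-w)\beta-2},\qquad \rho_j/\rho_{j+1}=H_j^{(\beta-1)(1+w\beta)} .
\]
By \eqref{beta} and $w>2$, both $(\rho_j/\rho_{j+1})^s/M_j$ and $\rho_{j+1}/\delta_j$ tend to $0$ as $H_0\to\infty$, uniformly in $j$.

A \emph{flag of level $j$} is a pair of primitive integer vectors $\xi=(m,p,q)$, $v=(Q,P_1,P_2)$ with
\[
\xi\cdot v=0,\qquad q\text{ odd},\qquad H_j\le|\xi|\le3H_j,\qquad Q_j\le Q\le2Q_j .
\]
Its \emph{disc} is the closed disc of radius $\rho_j$ about $\hat v=(P_1/Q,P_2/Q)$. We start from $\xi=(0,1,H_0)$ and $v=(Q,H_0P,-P)$. Here $Q\in[Q_0,2Q_0]$ is prime, and $P$ is prime to $Q$ and chosen so that the disc lies in $\Sigma$. The children $(\xi',v')$ of a flag $(\xi,v)$ of level $j$ are obtained in two steps.

\emph{New lines through $\hat v$.} Projection to the last two coordinates maps $v^\perp\cap\Z^3$ bijectively onto a sublattice of $\Z^2$ of index $Q$. Complete $\xi$ to a basis $\xi,\eta$ of $v^\perp\cap\Z^3$. The vectors $\xi'=\eta+l\xi$, $l\in\Z$, are primitive, and every second one has odd last coordinate. Their projections are spaced $|\xi|$ apart on a line at distance $Q/|\xi|\le2H_{j+1}$ from the origin. So there are $\gg H_{j+1}/H_j=\rho_j/\varepsilon_j$ such $\xi'$ with odd last coordinate and $H_{j+1}\le|\xi'|\le3H_{j+1}$. The projections of two of them have determinant at least $Q$ in modulus. Hence the corresponding lines $\xi'(y)=0$ meet at $\hat v$ at an angle whose sine is at least $Q/(9H_{j+1}^2)\ge\varepsilon_j/(9\rho_j)$.

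\emph{New points on each line.} Fix such a $\xi'$, and complete $v$ to a basis $v,u$ of $\xi'^\perp\cap\Z^3$, so that $v\times u=\pm\xi'$. Let $T=H_{j+1}^{\beta+1-w}/12$, which is large by \eqref{beta}. Take all $v'=\alpha v+tu$ with coprime integers $\alpha,t$, with $T\le t\le2T$, and with first coordinate $Q'\in[Q_{j+1},2Q_{j+1}]$. For each $t$, the integer $\alpha$ ranges over an interval of length $Q_{j+1}/Q\ge6T$. With Euler's function $\varphi$, the number of these $v'$ is therefore
\[
\gg\frac{Q_{j+1}}{Q_j}\sum_{T\le t\le2T}\frac{\varphi(t)}{t}\gg\frac{Q_{j+1}T}{Q_j}=\frac{\rho_j}{12\delta_j}.
\]
The last two coordinates of $v\times v'=\pm t\xi'$ give
\[
|\hat v'-\hat v|=\frac{t|\xi'|}{QQ'}\in\Big[\frac{\rho_j}{48},\frac{\rho_j}{2}\Big].
\]
In the same way, two points $\hat v'$ on one line are at least $|\xi'|/(4Q_{j+1}^2)\ge\delta_j/4$ apart. By the bound on the angles, points on different lines are $\gg\varepsilon_j$ apart.

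Thus each flag of level $j$ has $\gg M_j$ children. For large $H_0$, their number is at least $(\rho_j/\rho_{j+1})^s$, and their discs are disjoint and lie in the disc of the parent. Let $\mathcal K\subset\Sigma$ be the resulting Cantor set.

\emph{Dimension of $\mathcal K$.} Dividing mass equally among the children defines a probability measure $\mu$ on $\mathcal K$. A disc of level $j$ has mass at most $(\rho_j/\rho_0)^s$. Let $U$ have diameter $r\in[\rho_{j+1},\rho_j)$. It meets $O(1)$ discs of level $j$. In each of these, the children whose discs meet $U$ have their centres in a set of diameter at most $3r$. By the separation of the angles, these centres lie on $O(1+r/\varepsilon_j)$ lines, and each line carries $O(1+r/\delta_j)$ of them. So, with a constant independent of $j$,
\[
\frac{\mu(U)}{r^s}\ll\frac{1}{M_j}\Big(\frac{\rho_j}{r}\Big)^s\Big(1+\frac r{\varepsilon_j}\Big)\Big(1+\frac r{\delta_j}\Big).
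\]
The right side is a convex function of $\log r$, and it is at most $4$ at $r=\rho_{j+1}$ and at $r=\rho_j$. Hence $\mu(U)\ll r^s$, and $\dim\mathcal K\ge s$.

\emph{Points of $\mathcal K$.} Let $y\in\mathcal K$, and let $(\xi_j,v_j)$ be the flag of level $j$ whose disc contains $y$. Then $|\xi_j(y)|\le3H_j\rho_j=3H_{j+1}^{-w}$. For $H_j^w<12n\le H_{j+1}^w$, Lemma \ref{odd} gives $d_n\ge1/(24H_j)\gg n^{-1/w}$. Since $1/w<\lambda$, we have $n^\lambda d_n\to\infty$. Letting $s\to D(\lambda)$ completes the proof.
\end{proof}

The last lemma of this section uses the familiar device of isolating one term of a lacunary series.

\begin{lemma}\label{weier}
For every $0<\lambda\le1$, we have $W_\lambda\in L_\lambda^*$.
\end{lemma}

\begin{proof}
The case $\lambda=1$ is clear. For $\lambda<1$, we have $\omega(W_\lambda,\delta)\le\sum_j2^{-j\lambda}\min(2,2^j\delta)\ll\delta^\lambda$. Put
\[
G(h)=W_\lambda(e^{t+h})-W_\lambda(e^{t-h})=2\sum_{j\ge0}2^{-j\lambda}\cos(2^jt)\sin(2^jh).
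\]
Choose a Schwartz function $\phi$ such that $\int\phi(u)\sin(2^iu)\,du$ equals $1$ for $i=0$ and $0$ for all other $i\in\Z$. Then
\[
\int_\R G(2^{-j}u)\phi(u)\,du=2\cdot2^{-j\lambda}\cos(2^jt),\qquad j\ge0 .
\]
As $|G(h)|\ll|h|^\lambda$, there is $R\ge1$, independent of $t$ and $j$, such that the range $|u|>R$ contributes at most $\frac12 2^{-j\lambda}$. Given $r\le1$, two consecutive $j\ge0$ satisfy $r/4<R2^{-j}\le r$. By the double angle formula, one of them has $|\cos(2^jt)|\ge\frac12$. For this $j$ we get $\max_{|h|\le r}|G(h)|\gg2^{-j\lambda}\gg r^\lambda$. Since $G$ is odd, this is \eqref{rough}.
\end{proof}

\section{Neural Network Operators}

NN operators are networks with one hidden layer whose coefficients are samples of the target function. They go back to Cardaliaguet and Euvrard \cite{CE}. Anastassiou \cite{An1,An2} obtained rates for the hyperbolic tangent and logistic activations, and Costarelli and Spigler \cite{CS} treated a general class of sigmoidal functions. For the exponential type, later work covers the order of approximation \cite{Ba}, max-product Kantorovich variants \cite{BBA} and max-min variants in Orlicz spaces \cite{PS}.

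These results concern real arguments. The complex approximation in \cite{An2} refers to complex-valued functions of a real variable. Divergence caused by poles is well known for Pad\'e and related approximants (see Lubinsky \cite{Lu}), but we know of no earlier description of the complex convergence set of an NN operator.

For $f\in C[a,b]$ and large $n$, let $A=\lceil n\log a\rceil$, $B=\lfloor n\log b\rfloor$ and
\begin{equation}\label{op}
E_n(f,z)=\frac{\displaystyle\sum_{j=A}^{B}f(e^{j/n})\,\chi_\sigma(e^{-j}z^n)}{\displaystyle\sum_{j=A}^{B}\chi_\sigma(e^{-j}z^n)} .
\end{equation}
The limits of summation are printed in \cite{BK} as $\lceil na\rceil$ and $\lfloor nb\rfloor$. The logarithms are needed for the nodes to lie in $[a,b]$. We regard $E_n(f,\cdot)$ as a rational function, with removable singularities removed. The \emph{convergence set} $\Gamma(f)$ is the set of $z\in\A$ at which $E_n(f,z)$ has a finite limit.

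\medskip
\noindent\textbf{Remark 1:} Outside the closed annulus the behaviour is simple. On compact subsets of $|z|<a$, formula \eqref{chi} gives
\[
\chi_\sigma(e^{-j}z^n)=(\sinh\kappa)\,z^{\kappa n}e^{-\kappa j}\big(1+O((|z|/a)^n)\big),\qquad j\ge A .
\]
For large $n$, the normalized weight of the $j$th node is thus $O(e^{A-j})$, and $|E_n(f,z)-f(a)|\ll\omega(f,1/n)$. In the same way, $E_n(f,z)\to f(b)$ locally uniformly in $|z|>b$. We do not consider the two boundary circles.

\subsection{Approximation Results}

Put
\[
\Delta_{n,j}=\Delta_{n,j}(f)=\tfrac12\big[f(e^{(j+1)/n})-f(e^{(j-1)/n})\big],\qquad A<j<B,
\]
so that $|\Delta_{n,j}|\le\omega(f,1/n)$. If $d_n=0$, we read $\Delta_{n,k}S_k$ and $\Delta_{n,k}/d_n$ as $0$ when $\Delta_{n,k}=0$, and as $\infty$ otherwise.

\begin{theorem}\label{local}
Let $K\subset\A$ be compact. There are $c>0$ and $n_0$ such that, for $f\in C[a,b]$, $z\in K$ and $n\ge n_0$,
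\begin{equation}\label{main}
E_n(f,z)-f(|z|)=\big(1+O(e^{-cn})\big)\Big(\Delta_{n,k}S_k+O\big(\omega(f,1/n)\big)\Big),\qquad k=k_n .
\end{equation}
The implied constants depend only on $\kappa$. Consequently, for $z\in\A$,
\begin{equation}\label{crit}
z\in\Gamma(f)\iff \Delta_{n,k_n}/d_n\to0,
\end{equation}
and the limit at every $z\in\Gamma(f)$ is $f(|z|)$.
\end{theorem}

\begin{proof}
For large $n$ we have $k-A\ge cn$ and $B-k\ge cn$ on $K$. By Lemma \ref{kernel}, the denominator of \eqref{op} telescopes to
\[
\tfrac12(S_{A-1}+S_A-S_B-S_{B+1})=1+O(e^{-cn}).
\]
Put $S'_j=S_j$ for $j\ne k$, and $S_k'=0$. Collecting the two terms that contain $S_k$, we get
\[
\sum_{j=A}^B\big(f(e^{j/n})-f(|z|)\big)\chi_\sigma(e^{-j}z^n)
=\Delta_{n,k}S_k+\frac12\sum_{j=A}^B\big(f(e^{j/n})-f(|z|)\big)(S'_{j-1}-S'_{j+1}).
\]
With $k$ and the number $f(|z|)$ held fixed, this is an identity of rational functions, so it also covers the case $d_n=0$. Lemma \ref{kernel} gives $|S'_{j-1}-S'_{j+1}|\ll e^{-|j-k|}$. Also $|f(e^{j/n})-f(|z|)|\le(|j-k|+1)\,\omega(f,1/n)$. This proves \eqref{main}.

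Since $|S_k|\asymp1/d_n$, we see that $E_n(f,z)\to f(|z|)$ if and only if $\Delta_{n,k}/d_n\to0$. Finally, $\|ny_2\|\le\frac14$ for infinitely many $n$. Along these $n$ we have $d_n\ge\frac14$, and so $E_n(f,z)\to f(|z|)$. Hence no other limit is possible.
\end{proof}

\begin{theorem}\label{spiral}
A point $z\in\A$ belongs to $\Gamma(f)$ for every $f\in C[a,b]$ if and only if
\begin{equation}\label{sp}
m+p\log|z|+q\,\frac{\kappa\arg z}{2\pi}=0\qquad\text{for some integers $m,p,q$ with $q$ odd}.
\end{equation}
Each such equation defines a logarithmic spiral, or a ray if $p=0$. On the part of this curve in a compact set $K\subset\A$, and for $n\ge n_0(K)$,
\[
|E_n(f,z)-f(|z|)|\ll(|p|+|q|)\,\omega(f,1/n).
\]
\end{theorem}

\begin{proof}
Equation \eqref{sp} says that $\xi(y)=0$ for $\xi=(m,p,q)$. Lemma \ref{odd} then gives $d_n\ge1/(8|\xi|)$ for all $n$, and the estimate follows from \eqref{main}.

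Suppose that \eqref{sp} fails. Then $q/2\in\Z$ whenever $py_1+qy_2\in\Z$. By Kronecker's theorem, $(0,\frac12)$ is a limit point of the sequence $(ny)_{n\ge1}$ modulo $\Z^2$, so $\liminf d_n=0$. If $d_n=0$ infinitely often, then $z\notin\Gamma(\log)$ by \eqref{crit}. Otherwise, for large $n$, the functionals $f\mapsto\Delta_{n,k_n}(f)/d_n$ on $C[a,b]$ have norms $1/d_n$, which are unbounded. The Banach--Steinhaus theorem and \eqref{crit} give an $f$ with $z\notin\Gamma(f)$.
\end{proof}

The curves \eqref{sp} have zero area. The next theorem finds the smoothness needed for convergence almost everywhere.

\begin{theorem}\label{ae}
\textup{(i)} If $f\in C[a,b]$ and $\sum_n\omega(f,1/n)^2<\infty$, then $E_n(f,z)\to f(|z|)$ for almost every $z\in\A$.

\textup{(ii)} Let $\Omega$ be continuous, non-decreasing and concave on $[0,1]$, with $\Omega(0)=0$ and $\sum_n\Omega(1/n)^2=\infty$. Then there is an $f$ with $\omega(f,\delta)\le\Omega(\delta)$ for $\delta\le1$ such that $E_n(f,z)$ diverges for almost every $z\in\A$.
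\end{theorem}

\begin{proof}
(i) In each unit square, the set $\{y:d_n(y)\le\varepsilon\}$ has area at most $4\varepsilon^2$. Fix an integer $R$. By the Borel--Cantelli lemma, almost every $y$ satisfies $d_n>R\,\omega(f,1/n)\ge R|\Delta_{n,k}|$ for all large $n$. Let $R\to\infty$ and apply \eqref{crit}.

(ii) The quotient $\Omega(h)/h$ is non-increasing. It tends to $\infty$ as $h\to0$, because the series diverges. Following Oskolkov \cite{Os}, let $h_0=1$, and let $h_{j+1}$ be the largest $h<h_j$ with
\[
\Omega(h)\le\tfrac12\Omega(h_j)\quad\text{and}\quad\Omega(h)/h\ge2\,\Omega(h_j)/h_j .
\]
Then $h_{j+1}\le h_j/4$, and one of the two inequalities is an equality at $h_{j+1}$. For $h_{j+1}\le h\le h_j$, summing two geometric series gives
\begin{equation}\label{osk}
\sum_{i\ge0}\Omega(h_i)\min(1,h/h_i)\le4\,\Omega(h).
\end{equation}
Moreover, one term of this sum is at least $\Omega(h)/2$. It is the term $i=j+1$ if the first inequality is an equality, and the term $i=j$ otherwise.

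Let $X_i,Y_i,Z_i$ be independent and uniformly distributed on $[0,1]$, $[1,2]$ and $[0,2\pi]$ respectively. Put
\[
f(e^t)=\frac18\sum_{i\ge0}X_i\,\Omega(h_i)\sin\Big(\frac{Y_it}{h_i}+Z_i\Big).
\]
By \eqref{osk}, we always have $\omega(f,\delta)\le\Omega(\delta)$ for $\delta\le1$. Also
\[
\Delta_{n,k}=\frac18\sum_{i\ge0}X_i\,\Omega(h_i)\cos\Big(\frac{Y_ik}{nh_i}+Z_i\Big)\sin\Big(\frac{Y_i}{nh_i}\Big).
\]
Let $0<\eta<1$, and let $i$ be the index of a largest term of \eqref{osk} for $h=1/n$. Outside an event of probability $O(\eta)$, the $i$th cosine has modulus at least $\eta$, and the $i$th sine has modulus at least $\eta\min(1,1/(nh_i))$. The coefficient of $X_i$ then has modulus at least $\eta^2\Omega(1/n)/16$. Conditioning on all variables except $X_i$, we obtain
\[
\mathbb P\big(|\Delta_{n,k}|\le\eta^3\Omega(1/n)\big)\ll\eta,
\]
uniformly in $n$ and $k$.

By (A), almost every $z$ has $d_n\le\Omega(1/n)$ along an infinite sequence of $n$. Fix such a $z$. If $z\in\Gamma(f)$, then $|\Delta_{n,k_n}|\le\eta^3\Omega(1/n)$ for all large $n$ in that sequence. By Fatou's lemma this has probability $O(\eta)$. As $\eta$ is arbitrary, $\mathbb P(z\in\Gamma(f))=0$. By Fubini's theorem, $\Gamma(f)$ is almost surely a null set.
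\end{proof}

\subsection{Quantitative Estimates}

We now measure the convergence and divergence sets of log-H\"older functions. Let
\[
U_\lambda=\bigcap_{f\in L_\lambda}\Gamma(f).
\]
For a fixed $f$, a small value of $d_n$ causes no harm if $\Delta_{n,k}$ happens to be small too. The next lemma shows that, for $f\in L^*_\lambda$, one can make $d_n$ small and $\Delta_{n,k}$ large at the same $n$.

\begin{lemma}\label{both}
Let $f\in L_\lambda^*$. There are $c_1,C_1>0$, independent of $y$, with the following property. If $y\in\Sigma$ satisfies \eqref{free}, and $N,Y$ are large enough in terms of $f$ and $y$, then some $n\in[N,C_1N]$ satisfies
\[
d_n\le C_0/Y\quad\text{and}\quad|\Delta_{n,k_n}|\ge c_1n^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\omega(f,\delta)\le M\delta^\lambda$ and $G(h)=f(e^{y_1+h})-f(e^{y_1-h})$. Then $G(0)=0$ and $|G(h)-G(h')|\le2M|h-h'|^\lambda$. Fix $\eta\in(0,\frac12)$ with $2M(2\eta)^\lambda\le c_f/2$, and put $r=\eta/(C_0N)$.

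By \eqref{rough}, some $h\in[0,r]$ has $|G(h)|\ge c_fr^\lambda$. Necessarily $h>2\eta r$, and $|G|\ge c_fr^\lambda/2$ on the interval $I=[h-\eta r,h]\subset[\eta r,r]$. The reciprocals of the points of $I$ fill an interval of length at least $\eta/r=C_0N$. By Lemma \ref{transfer}, there is an integer $n$ with $1/n\in I$ and $d_n\le C_0/Y$. In particular $N\le n\le C_0N/\eta^2$.

Since $|k_n/n-y_1|\le C_0r/Y$, we have, for large $Y$,
\[
|2\Delta_{n,k_n}-G(1/n)|\le2M(C_0r/Y)^\lambda\le c_fr^\lambda/4 .
\]
Hence $|\Delta_{n,k_n}|\ge c_fr^\lambda/8\ge c_fn^{-\lambda}/8$.
\end{proof}

\begin{theorem}\label{low}
For $0<\lambda\le1$, we have $U_\lambda=\{z\in\A:n^\lambda d_n\to\infty\}$. If $0<\lambda\le\frac12$, then
\[
\dim U_\lambda=\dim\Gamma(f)=D(\lambda)\qquad\text{for every }f\in L_\lambda^* .
\]
In this range, $D(\lambda)$ is thus the minimum of $\dim\Gamma(f)$ over $L_\lambda$, and $W_\lambda$ attains it.
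\end{theorem}

\begin{proof}
If $n^\lambda d_n\to\infty$, then $z\in U_\lambda$ by \eqref{crit}. Conversely, let $z\in U_\lambda$. The function $f(e^t)=\operatorname{sgn}(t-y_1)|t-y_1|^\lambda$ lies in $L_\lambda$ and has $\Delta_{n,k_n}\ge(2n)^{-\lambda}$. So \eqref{crit} gives $n^\lambda d_n\to\infty$.

Let $\lambda\le\frac12$. The set $U_\lambda$ contains the segment $(a,b)$, on which $d_n=\frac12$. Together with Lemma \ref{cantor}, this gives $\dim U_\lambda\ge D(\lambda)$. Since $U_\lambda\subset\Gamma(f)$, it remains to bound $\dim\Gamma(f)$ from above for $f\in L_\lambda^*$.

Let $z\in\Gamma(f)$ and $\delta>0$. Suppose that \eqref{free} holds with $N=Y^{1/\lambda}/\delta$ for arbitrarily large $Y$. Lemma \ref{both} then gives infinitely many $n$ with
\[
\frac{|\Delta_{n,k_n}|}{d_n}\ge\frac{c_1Y}{C_0(C_1N)^\lambda}=\frac{c_1\delta^\lambda}{C_0C_1^\lambda},
\]
which contradicts \eqref{crit}. So for all large $Y$, some $\xi$ with $0<|\xi|\le Y$ has $|\xi(y)|\le\delta Y^{-1/\lambda}$. If $\lambda=\frac12$, this means that $y$ is singular, and (B) applies. If $\lambda<\frac12$, it gives $\widehat w(y)\ge1/\lambda$, and (C) applies. In both cases $\dim\Gamma(f)\le D(\lambda)$. The last assertion follows from Lemma \ref{weier}.
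\end{proof}

On $(a,b)$, the order of approximation in $L_\lambda$ is $n^{-\lambda}$. At a typical complex point, half a power of $n$ is lost.

\begin{theorem}\label{high}
Let $0<\lambda\le1$ and $\nu>\frac12$. There is a set $B_\nu\subset\A$ of dimension $3/(1+\nu)$ outside which
\begin{equation}\label{rate}
E_n(f,z)-f(|z|)=o(n^{\nu-\lambda})
\end{equation}
for every $f\in L_\lambda$. For each $f\in L^*_\lambda$, the set of $z\in\A$ where \eqref{rate} fails has dimension exactly $3/(1+\nu)$, and the estimate with $\nu=\frac12$ fails almost everywhere in $\A$. In particular, for $\frac12<\lambda\le1$ and $f\in L_\lambda^*$,
\[
\dim(\A\setminus U_\lambda)=\dim(\A\setminus\Gamma(f))=\frac{3}{1+\lambda}.
\]
\end{theorem}

\begin{proof}
Let $B_\nu=\{z\in\A:\liminf n^\nu d_n<\infty\}$. Outside $B_\nu$, the estimate \eqref{rate} follows from \eqref{main}. In a bounded region, the set $\{y:d_n\le Rn^{-\nu}\}$ is covered by $O(n^2)$ squares of side $2Rn^{-1-\nu}$. Hence $\dim B_\nu\le3/(1+\nu)$. Equality for $B_\nu$ itself is the inhomogeneous Jarn\'ik--Besicovitch theorem \cite{Le}. We must prove it for the smaller set attached to one function.

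Let $f\in L_\lambda^*$, and let $y\in\Sigma$ be non-singular. Then for some $\delta>0$, condition \eqref{free} holds with $N=Y^2/\delta$ for arbitrarily large $Y$. By Lemma \ref{both}, there are infinitely many $n$ with
\begin{equation}\label{typ}
d_n\le C(f,y)\,n^{-1/2},\qquad|\Delta_{n,k_n}|\ge c_1n^{-\lambda}.
\end{equation}
By \eqref{main}, the error is $\gg n^{1/2-\lambda}$ for all large such $n$. By (B), this applies to almost every point.

Let $V=(\log a,\log b)\times(0,1)$. Consider the points
\[
u_{n,j,l}=\Big(\frac jn,\frac{l+1/2}{n}\Big),\qquad A<j<B,\quad 0\le l<n,\quad|\Delta_{n,j}|\ge c_1n^{-\lambda}.
\]
Fix $0<\gamma<\frac12$. By \eqref{typ}, the set $\limsup B(u_{n,j,l},n^{-1-\gamma})$ has full measure in $V$. By (D), the set $V\cap\limsup B(u_{n,j,l},n^{-1-\nu})$ has dimension at least $2(1+\gamma)/(1+\nu)$. A point of this set has $d_n\le n^{-\nu}$ and $|\Delta_{n,k_n}|\ge c_1n^{-\lambda}$ for infinitely many $n$. By \eqref{main}, it violates \eqref{rate}. Letting $\gamma\to\frac12$ gives the lower bound $3/(1+\nu)$.

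The last assertion is the case $\nu=\lambda$, since $B_\lambda=\A\setminus U_\lambda$ by Theorem \ref{low}.
\end{proof}

\noindent\textbf{Remark 2:} The classical operator of \cite{An1,An2,CS} for $g\in C[\log a,\log b]$, with the same $\sigma$, is $\zeta\mapsto E_n(g\circ\log,e^\zeta)$. So Theorems \ref{local}--\ref{high} also describe its meromorphic continuation to the strip $\log a<\operatorname{Re}\zeta<\log b$. The limit is then $g(\operatorname{Re}\zeta)$, and the spirals become straight lines.

\section{Exponential Type Quasi-Interpolation Operators}

For $f$ bounded on $\R^+$, the quasi-interpolation operators of \cite{BK} are
\[
\mathcal Q_n(f,z)=\sum_{j\in\Z}f(e^{j/n})\,\chi_\sigma(e^{-j}z^n).
\]
By \eqref{chi}, they are meromorphic in $\mathbb C\setminus\{0\}$.

\begin{theorem}
Let $f$ be bounded and continuous on $\R^+$, and let $z\in\A$. Then $\mathcal Q_n(f,z)$ has a finite limit if and only if $z\in\Gamma(f|_{[a,b]})$, and the limit is $f(|z|)$. Hence all the above statements about convergence sets in $\A$ hold for $\mathcal Q_n$.
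\end{theorem}

\begin{proof}
By Lemma \ref{kernel}, the terms with $j<A$ or $j>B$ contribute $O(\|f\|_\infty e^{-cn})$. The denominator of \eqref{op} is $1+O(e^{-cn})$. Therefore
\[
\mathcal Q_n(f,z)=\big(1+O(e^{-cn})\big)E_n(f,z)+O(\|f\|_\infty e^{-cn}),
\]
and Theorem \ref{local} applies.
\end{proof}

\section{Examples}

For both the logistic and the hyperbolic tangent activation, the ray $\arg z=2\pi/3$ and the spiral $z=e^{(1+2\pi i)t}$ satisfy \eqref{sp}. On their parts in $\A$, the operators converge locally uniformly for every continuous $f$.

Next, consider the ray $y_2=\frac12$. It is the negative real axis for the logistic function, and the positive imaginary axis for the hyperbolic tangent. Here $d_n=\frac12$ for even $n$, and $d_n=\|ny_1\|$ for odd $n$. Take $f=\log$, so that $\Delta_{n,k}=1/n$. There are three cases.
\begin{itemize}
\item If $y_1$ is rational with even reduced denominator, then $d_n$ is bounded away from $0$.
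\item If $y_1$ is rational with odd denominator, then $d_n=0$ infinitely often.
\item If $y_1$ is irrational, then infinitely many of its convergents have an odd denominator $n$, and for these $d_n<1/n$.
\end{itemize}
So on the part of this ray in $\A$, the sequence $E_n(\log,z)$ converges exactly when $\log|z|$ is a fraction with even reduced denominator. For the logistic operators on $[1,3]$, it converges at $-e^{1/2}$ and diverges at $-e^{1/3}$ and at $-2$.

Further smoothness does not reduce the dimension of the divergence set. Let $f\in C^1[a,b]$ be non-constant. On a closed subinterval where $f'\ne0$, it belongs to $L_1^*$. Since the criterion \eqref{crit} is local, Theorem \ref{high} shows that $\A\setminus\Gamma(f)$ has dimension exactly $3/2$. This includes $f(x)=x$.

Finally, consider the Weierstrass functions. For $W_{3/4}$, the operators converge in $\A$ outside a set of dimension $12/7$. For $W_{1/2}$, the convergence set has dimension $4/3$. For $W_{4/9}$, it has dimension $1$, the same as the segment $(a,b)$.

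\medskip
\noindent\textbf{Conclusion:} With the logistic or hyperbolic tangent activation, the exponential type NN operators approximate the radial function $f(|z|)$ in the annulus $a<|z|<b$. Convergence at a point is decided by a symmetric difference of $f$ and the distance to the nearest possible pole. This gave the common convergence set for continuous functions, the sharp condition for convergence almost everywhere, and the extremal Hausdorff dimensions in every log-H\"older class, with transitions at the orders $4/9$ and $1/2$. The proofs use the rational form of the density function, and we make no claim for sigmoidal functions outside the family $(1+e^{-\kappa t})^{-1}$.

\end{document}
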